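# A Complexity Dichotomy for Objective Specifications in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many formalisms can express objectives that Markov rewards cannot, but it has been unclear which of these objectives can be optimised efficiently. We prove a dichotomy. Fix a finite memory for the agent, possibly none, and fix an objective. The objective may be any continuous function of the trajectory lottery, with no assumption of linearity, convexity or smoothness, or the probability of any Linear Temporal Logic (LTL) formula. If the memory suffices for optimal behaviour in every environment, the optimal value can be approximated to any fixed accuracy in polynomial time, and for LTL it can be computed exactly. If more memory helps in even one environment, then approximating the best value attainable *with the given memory* is NP-hard. In particular, a reward machine is NP-hard to optimise over stationary policies unless it is equivalent to a Markov reward with terminal events. Smooth risk-averse utilities of the discounted return are NP-hard for every finite memory.

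## 1 Introduction

Markov rewards cannot express every goal (Abel et al., 2021; Bowling et al., 2023; Skalse & Abate, 2023), and reinforcement learning (RL) now has many alternatives to them. Subramani et al. (2024) ranked seventeen formalisms by the orderings of stationary policies that they induce. They suspected that the most expressive ones are intractable, and left the tradeoff between expressivity and tractability open.

One hard example in a formalism would say little about this tradeoff, since a designer only has to optimise the objective they want. The useful question concerns each objective separately. Given that the agent will be stationary, or will have some fixed memory, can its best policy be found efficiently?

We answer this question for all continuous objectives and all LTL objectives:

> *Unless P = NP, the policies with a given finite memory can be optimised efficiently if and only if more memory would never help.*

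One might have hoped for a middle ground, in which stationary policies are somewhat suboptimal but the best of them is easy to find. There is no such objective in either class. This fact depends on the classes, as we also give a discontinuous objective that does occupy the middle ground.

Section 2 defines the setting. Section 3 states the results and the ideas behind them, and Section 4 compares them with earlier work. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Basic definitions

To study the complexity of one objective, we must hold it fixed while the environment grows. We therefore let it refer to a fixed finite set $C$ of *labels*, as is usual for LTL and reward machines.

**Definition 2.1 (Environment).** An environment is a tuple $E=(\mathcal S,\mathcal A,\mathcal T,\mathcal I,\ell)$ of finite state and action sets, a transition function, an initial distribution, and a labelling $\ell:\mathcal S\times\mathcal A\times\mathcal S\to C$. Environments given to algorithms have rational probabilities.

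We allow the available actions to depend on the state. Repeating actions removes this dependence.

**Definition 2.2 (Lottery, objective).** Let $\Omega=C^\omega$. A *lottery* $\mu$ is a probability measure on $\Omega$, and $\mu[v]$ is the probability of beginning with the word $v$. A policy $\pi$ generates a lottery $L_\pi$. An *objective* is a real function $F$ of lotteries, and it gives $\pi$ the value $F(L_\pi)$.

- $F$ is *continuous* if $F(\mu_n)\to F(\mu)$ whenever $\mu_n[v]\to\mu[v]$ for all $v$. The lotteries form a compact metrisable space, so such an $F$ is uniformly continuous.
- $F$ is *$\omega$-regular* if $F(\mu)=\mu(\Phi)$ for an $\omega$-regular set $\Phi\subseteq\Omega$.

**Definition 2.3 (Memory).** A *memory* is a deterministic finite automaton $\mathcal M=(U,u_0,\delta)$ over $C$. We write $\langle w\rangle$ for its state after reading $w$. An *$\mathcal M$-policy* draws its action from a distribution $\pi(\langle w\rangle,s)$, where $w$ is the word of labels so far and $s$ is the current state. The one-state memory gives the stationary policies.

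Let $V_{\mathcal M}(E)$ and $V(E)$ be the suprema of $F(L_\pi)$ over $\mathcal M$-policies and over all history-dependent policies. We say that $\mathcal M$ *suffices* for $F$ if $V_{\mathcal M}(E)=V(E)$ for every $E$.

**Definition 2.4 (Tractable, hard).** The pair $(F,\mathcal M)$ is *tractable* if, for every $\varepsilon>0$, some polynomial-time algorithm computes $V_{\mathcal M}(E)$ to within $\varepsilon$. It is *hard* if there are constants $a<b$ for which it is NP-hard to distinguish $V_{\mathcal M}(E)\ge b$ from $V_{\mathcal M}(E)\le a$.

In both of our classes, a given policy can be evaluated to any fixed accuracy in polynomial time. Hardness therefore also applies to finding a near-optimal $\mathcal M$-policy.

### 2.2 Formalism definitions

Table 1 writes formalisms of Subramani et al. (2024) in this notation. Here $G(\xi)=\sum_t\gamma^t r(\xi_t)$ is a discounted return, and $G_1,\dots,G_k$ are returns with a common discount factor.

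| Formalism | $F(\mu)$ |
|---|---|
| Markov Rewards (MR) | $\mathbb E_\mu G$ |
| Outer nonlinear, outer multi-objective and occupancy objectives (ONMR, OMORL, FOMR) | $\varphi(\mathbb E_\mu G_1,\dots,\mathbb E_\mu G_k)$ |
| Inner nonlinear and inner multi-objective objectives (INMR, IMORL) | $\mathbb E_\mu\,\varphi(G_1,\dots,G_k)$ |
| Reward Machines (RM) | $\mathbb E_\mu\sum_t\gamma^t r(u_t,\xi_t)$, with $u_t$ the state of a finite automaton |
| Functions from Trajectories to Reals (FTR) | $\mathbb E_\mu f$ |
| Functions from Trajectory Lotteries to Reals (FTLR) | arbitrary |
| Linear Temporal Logic (LTL) | $\mu(\Phi)$, with $\Phi$ defined by a formula |

*Table 1: LTL objectives are $\omega$-regular. The others are continuous whenever $\varphi$, $f$ or $F$ is.*

Continuous orderings of lotteries are covered as well, since each is represented by a continuous function (Debreu, 1954).

#### 2.2.1 Additional machinery

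For a word $w$ and a lottery $\alpha$, let $w\alpha$ be the lottery that emits $w$ and continues with $\alpha$. A *past* at memory state $m$ is a finitely supported nonnegative weighting $p$ of words $w$ with $\langle w\rangle=m$. We write $p\alpha=\sum_w p(w)\,w\alpha$.

**Definition 2.5 (Conflict).** A *junction* consists of two pasts $p,q$ at the same memory state, two lotteries $\alpha,\beta$, and a nonnegative measure $\rho$ on $\Omega$, such that $\rho+p\alpha+q\beta$ has mass one. For $x,y\in[0,1]$ put

$$g(x,y)=F\big(\rho+p(x\alpha+(1-x)\beta)+q(y\alpha+(1-y)\beta)\big).$$

The junction is a *conflict* if $g(1,0)>g(z,z)$ for all $z\in[0,1]$.

At a conflict, two pasts that the memory cannot distinguish call for different futures, and every common compromise is worse.

**Definition 2.6.** A continuous $F$ is *efficiently evaluable* if there is a polynomial $P$ with the following two properties. The value of $F$ on a labelled Markov chain of size $n$ can be computed to within $1/N$ in time $P(n+N)$. Also, $|F(\mu)-F(\nu)|\le 1/N$ whenever the laws of the first $P(N)$ labels are within $1/P(N)$ in total variation.

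## 3 Results

**Theorem 3.1 (Dichotomy).** *Let $F$ be continuous or $\omega$-regular, and let $\mathcal M$ be any memory. If $\mathcal M$ suffices for $F$, then $(F,\mathcal M)$ is tractable. Otherwise $(F,\mathcal M)$ is hard.*

The continuous case follows from Theorems 3.2 and 3.5, and the $\omega$-regular case from Theorems 3.3 and 3.6.

### 3.1 Positive Results

**Theorem 3.2.** *If a continuous $F$ has no conflict, then $\mathcal M$ suffices and $(F,\mathcal M)$ is tractable. If $F$ is also efficiently evaluable, then for each $\varepsilon>0$ an $\varepsilon$-optimal $\mathcal M$-policy can be computed in polynomial time.* Proof: A.1

We find a good history-dependent policy by linear programming, and then make it forget one history at a time. The difficulty is that changing the action at a state affects infinitely many later visits to it, whereas a junction involves only one decision. We bridge this gap with many small compromises. Since $F$ may have an arbitrarily bad modulus of continuity, we store the errors of these steps inside the lottery and use continuity only at the end.

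This theorem is also half of the hardness proof. It shows that whenever more memory helps, it already helps at a single decision.

**Theorem 3.3.** *If $F$ is $\omega$-regular and $\mathcal M$ suffices, then an optimal $\mathcal M$-policy and its value can be computed exactly in polynomial time.* Proof: A.3

**Proposition 3.4.** *Continuous ONMR, OMORL and FOMR objectives have no conflict, for any memory. Neither does the internal rate of return $F(\mu)=1/\gamma(\mu)-1$, where $r:C\to[1,2]$ and $\gamma(\mu)\in[\frac12,\frac34]$ solves $\mathbb E_\mu\sum_t\gamma^t r(\xi_t)=4$.* Proof: A.4

The first statement recovers the classical sufficiency of stationary policies for occupancy objectives (Altman, 1999). In the second, the discount factor itself depends on the lottery.

### 3.2 Negative Results

**Theorem 3.5.** *If a continuous $F$ has a conflict, then $\mathcal M$ does not suffice and $(F,\mathcal M)$ is hard. This holds even for environments in which each trajectory contains at most two decisions, each between two actions.* Proof: A.2

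We place a copy of the conflict at each vertex of a graph. One past rewards choosing $\alpha$ at an endpoint of every edge, and the other penalises choosing $\alpha$ at many vertices. The best policy then encodes a small vertex cover.

**Theorem 3.6.** *If $F(\mu)=\mu(\Phi)$ is $\omega$-regular and $\mathcal M$ does not suffice, then $(F,\mathcal M)$ is hard. If $\Phi$ is also prefix-independent, it is NP-hard to distinguish $V_{\mathcal M}(E)=1$ from $V_{\mathcal M}(E)=0$.* Proof: A.3

This needs a different argument, because an LTL objective can require memory without having any conflict. An example is "$a$ occurs infinitely often, but eventually never twice in a row". Our reduction starts from a smallest winning controller and makes it lose in two ways: by admitting one extra behaviour, or by deleting one of its nodes.

**Proposition 3.7.**

1. *Over stationary policies, a continuous FTR objective is tractable if $f(c\xi)=r(c)+\gamma(c)f(\xi)$ for some $r:C\to\mathbb R$ and $\gamma:C\to[0,1)$. Otherwise it is hard.*
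2. *Over stationary policies, a reward machine with discount factor $\gamma\in(0,1)$ is hard unless its return has this form with every $\gamma(c)\in\{0,\gamma\}$. Such a return is a Markov reward in which some labels end the episode.*
3. *Let $r$ be nonconstant. The following are hard for every memory:*
   - *$\mathbb E_\mu\varphi(G)$, where $\gamma\in(0,1)$ and $\varphi:\mathbb R\to\mathbb R$ is strictly concave or strictly convex with $\varphi'>0$;*
   - *$\mathbb E_\mu\sum_t d_t\,r(\xi_t)$, where $d$ is positive and summable and $d_{t+1}/d_t$ is strictly increasing.*

Proof: A.4

The last family includes $d_t=(1+t)^{-2}$ and mixtures of two distinct positive discount factors.

The dichotomy also holds for frame stacking, where the policy sees raw transitions and not only their labels.

**Proposition 3.8.** *For continuous $F$ and each $k$, Theorem 3.1 holds with $\mathcal M$-policies replaced by policies that depend on the current state and the last $k$ transitions.* Proof: A.4

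Some hypothesis on the objective is necessary.

**Proposition 3.9.** *There is a discontinuous objective for which stationary policies do not suffice, but the best stationary value is computable in polynomial time.* Proof: A.4

## 4 Discussion and Related Work

Subramani et al. (2024) prove that FOMR and FTLR induce the same orderings of stationary policies within each environment. Across environments, we find a sharp computational difference. All continuous FOMR objectives are tractable, while every continuous FTLR objective that benefits from memory is hard. Theorem 3.1 thus confirms their suspicion for these formalisms and identifies exactly which objectives are responsible.

The closest structural result is due to Kozachinskiy (2023). He proves that a continuous trajectory payoff always has positional optimal policies in MDPs exactly when it has the form in Proposition 3.7(1). That boundary is his, and our addition there is that everything beyond it is hard. Shakerinava & Ravanbakhsh (2022) and Bowling et al. (2023) derive the same recursion from axioms on preferences. For expected utilities, the absence of conflicts is a version of the memorylessness axiom of the former paper.

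Bouyer et al. (2021) characterise when pure strategies with a fixed memory automaton suffice in MDPs, building on Gimbert & Zielonka (2005). We take our memory model from this line of work, together with the idea of reducing sufficiency to a single choice. These papers do not classify the cost of optimisation when the memory is insufficient.

Hardness of memoryless control is known in particular models. Littman (1994) and Vlassis et al. (2012) prove it under partial observability, and we use Littman's idea that a memoryless policy must give the same answer each time it is asked about a variable. Gan & Mandal (2026) show that, under constraints on every continuation, stationary policies are both suboptimal and NP-hard to approximate. Those reductions choose the rewards and constraints. Ours must work for an arbitrary given objective, and can choose only a fully observed environment.

Marthe et al. (2023) determine which continuous functionals of the return can be optimised by dynamic programming. Their result limits one family of algorithms, whereas ours applies to all polynomial-time algorithms. In form, Theorem 3.1 follows the dichotomy of Schaefer (1978) and the classification of simple-path problems for fixed regular languages by Bagan et al. (2013). We know of no earlier classification of this kind for RL objectives.

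### 4.1 Limitations and Future Work

For continuous objectives, the dependence of our algorithm on $\varepsilon$ is governed by the modulus of continuity and can be very large. The hardness gap also depends on the objective and the memory. This is unavoidable: the linear program in A.1 approximates every continuous objective if memory may grow with $1/\varepsilon$.

We fix the memory's update rule in advance. Whether the dichotomy extends to controllers that also optimise their update rule remains open. We also do not treat nonlinear combinations of LTL probabilities or limit averages, or objectives such as Regularised RL that depend on more than the label lottery.

## 5 Conclusion

For continuous and LTL objectives, and assuming P ≠ NP, optimisation with a fixed memory is tractable exactly when that memory is sufficient. Adopting a more expressive objective while keeping too little memory therefore has two costs that always occur together. The best available policy can be suboptimal, and it is NP-hard to find.

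## Reproducibility Statement

The paper contains no experiments. Appendix A proves every result and states the published facts that it uses.

## A Appendix: Theorems and Proofs

### A.1 Results of Tractability for Continuous Objectives

A *patched policy* consists of an $\mathcal M$-policy $\pi$ and a finite set of *patches* $(w,s)\in C^*\times\mathcal S$. After labels $w$ in state $s$, it plays a distribution $\sigma(w,s)$ if $(w,s)$ is a patch, and $\pi(\langle w\rangle,s)$ otherwise. If the longest patch has $|w|=n$, we require all pairs with $|w|<n$ to be patches.

Fix a longest patch $(u,s)$. Let $n=|u|$ and $m=\langle u\rangle$, and let $Q$ be the set of words $w$ such that $\langle w\rangle=m$ and $(w,s)$ is not a patch. All words in $Q$ have length at least $n$.

Modify the policy so that it tosses a coin of bias $x$ at $(u,s)$, and a coin of bias $y$ at each $(w,s)$ with $w\in Q$. It plays $\sigma(u,s)$ on heads and $\pi(m,s)$ on tails. Let $L(x,y)$ be the resulting lottery. Then $L(1,0)$ is the original lottery, and $L(z,z)$ comes from a policy with one patch fewer.

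**Lemma A.1.** *If a continuous $F$ has no conflict, then $\max_z F(L(z,z))\ge F(L(1,0))$.*

**Intuition:** A compromise on a small fraction of the runs moves $x$ and $y$ towards each other, to first order. A small reserve of probability mass absorbs the remaining errors.

*Proof.* Let $\alpha_y$ and $\beta_y$ be the lotteries of future labels after heads and after tails. They are the same at every toss, because the memory state is $m$ and no patch lies ahead. Let $P(w)$ be the probability of reaching $(w,s)$, which may depend on $x$ and $y$. For a word $v$ of length $t\ge1$, differentiating one toss at a time gives

$$\partial_xL[v]=P(u)\,u(\alpha_y-\beta_y)[v],\qquad 
\partial_yL[v]=\sum_{w\in Q}P(w)\,w(\alpha_y-\beta_y)[v].\tag{1}$$

Only proper prefixes $w$ of $v$ contribute to the sum.

*Step 1: polynomial bounds.* Let $M(v)=\max_{x,y}L(x,y)[v]$. The function $L(x,y)[v]$ is a nonnegative combination of monomials $x^i(1-x)^{i'}y^j(1-y)^{j'}$ with $i+i'\le1$ and $j+j'\le t$. Each monomial has a maximiser at which $x\in\{0,1\}$ and $y$ is a fraction with denominator at most $t$. Hence $M(v)$ is at most the sum of $L(x,y)[v]$ over these points, and

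$$\sum_{|v|=t}M(v)\le 2(t+1)^2.\tag{2}$$

Markov's inequality states that $\max_{[0,1]}|R'|\le2t^2\max_{[0,1]}|R|$ for every polynomial $R$ of degree at most $t$ (Borwein & Erdélyi, 1995). So all second partial derivatives of $L[v]$ are bounded by $4t^4M(v)$.

For $w\in Q$ with $|w|<t$, the quantity $yP(w)\,w\alpha_y[v]$ is the probability of reaching $(w,s)$, tossing heads and emitting $v$. As a polynomial in $y$, it has degree at most $t$, lies in $[0,M(v)]$ and vanishes at $0$. Markov's inequality gives $P(w)\,w\alpha_y[v]\le2t^2M(v)$. The same argument applies to $\beta_y$ at $y=1$. Thus each term of the sum in (1) has absolute value at most $2t^2M(v)$.

*Step 2: the reserve.* Fix $\theta\in(0,1)$ and a label $c_0$. For a function $e$ on words with $\sum_v\theta^{|v|}|e[v]|<\infty$, let $Ke$ be the signed measure that places mass $(1-\theta)\theta^{|v|}e[v]$ on $vc_0^\omega$ for each $v$. For a lottery $\mu$, the lottery $K\mu$ follows $\mu$ for a geometric number of steps and then emits only $c_0$. The map $K$ is continuous on lotteries, and $|K\mu[v]-\mu[v]|\le1-\theta^{|v|}$. Moreover,

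$$K(w\alpha)=\theta^{|w|}\,w(K\alpha)+(\text{a nonnegative measure independent of }\alpha).\tag{3}$$

Let $b[v]=4|v|^4M(v)$. By (2), $B=Kb$ has finite mass $|B|$. Fix an integer $H\ge2$, and put $\eta=1/H$ and $\Lambda=1+\eta|B|$.

*Step 3: small compromises.* We construct numbers $0\le y_j<x_j\le1$ and functions $e_j$ on words such that

$$x_j-y_j=(1-\eta)^j,\qquad |e_j|\le\eta\,(1-x_j+y_j)\,b,$$

and such that

$$\nu_j=\big(KL(x_j,y_j)+Ke_j+\eta B\big)/\Lambda$$

are lotteries with $F(\nu_j)$ nondecreasing. The bound on $e_j$ ensures that $Ke_j+\eta B\ge0$. Start with $(x_0,y_0)=(1,0)$ and $e_0=0$.

For the inductive step, drop the index $j$. Put $\alpha'=x\alpha_y+(1-x)\beta_y$ and $\beta'=y\alpha_y+(1-y)\beta_y$. Let $p$ give weight $\eta P(u)$ to $u$, and let $q$ give weight $\eta P(w)$ to each $w\in Q$ with $|w|<n+H$. Different words of one length describe disjoint events, and at most $H$ lengths occur. Hence $p\alpha'+q\beta'\le L(x,y)$.

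Put $\tilde p(w)=\theta^{|w|}p(w)/\Lambda$, and define $\tilde q$ likewise. By (3), $\tilde p\,K\alpha'+\tilde q\,K\beta'\le\nu$. Taking $\rho$ to be the difference gives a junction. It is not a conflict, so for some $\lambda\in[0,1]$ we can replace both continuations by $\lambda K\alpha'+(1-\lambda)K\beta'$ without decreasing $F$. By (3), the new lottery is $\nu+K\Delta/\Lambda$, where

$$\Delta=(x-y)\big(\lambda q-(1-\lambda)p\big)(\alpha_y-\beta_y).$$

Let $h=\eta(x-y)$, and set

$$x^+=x-(1-\lambda)h,\qquad y^+=y+\lambda h,\qquad e^+=e+L(x,y)+\Delta-L(x^+,y^+).$$

The new lottery has the required form, so it remains to bound $e^+$.

By (1), $\Delta[v]$ is the first-order Taylor term of $L(x^+,y^+)[v]-L(x,y)[v]$, except that it omits the words with $|w|\ge n+H$. These contribute only if $t>H$, and then they contribute at most $2ht^3M(v)\le2\eta ht^4M(v)$. The Taylor remainder is at most $2h^2t^4M(v)\le2\eta ht^4M(v)$. On the empty word there is no error. So $|e^+-e|\le\eta hb$, which completes the induction.

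*Step 4: limits.* The sequences $x_j$ and $y_j$ converge to a common limit, and $\nu_j$ is within $\eta|B|$ of $KL(x_j,y_j)$ in total variation. If $\omega_F$ is the modulus of continuity of $F$ in total variation, then

$$F(KL(1,0))\le\max_zF(KL(z,z))+2\omega_F(\eta|B|).$$

Let $H\to\infty$ and then $\theta\to1$. Uniform continuity gives the lemma. ∎

**Proof of Theorem 3.2.** Given $\varepsilon$, choose $k$ and a rational $\zeta>0$ such that $|F(\mu)-F(\nu)|\le\varepsilon$ whenever $|\mu[v]-\nu[v]|\le\zeta$ for all $v\in C^k$.

For any policy and $|w|<k$, let $o(w,s,a)$ be the probability of emitting $w$, arriving in $s$ and choosing $a$. These nonnegative numbers satisfy the usual flow equations. For the empty word, $\sum_ao(w,s,a)=\mathcal I(s)$, and for longer words

$$\sum_{a'}o(wc,s',a')=\sum_{s,a:\ \ell(s,a,s')=c}o(w,s,a)\,\mathcal T(s,a)(s').$$

Conversely, each nonnegative solution is realised by the patched policy with $\sigma(w,s)\propto o(w,s,\cdot)$ for all $|w|<k$. The law of the first $k$ labels is linear in $o$.

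Every policy is therefore matched to within $\varepsilon$ by a patched policy, and Lemma A.1 removes the patches without loss. Since $\varepsilon$ is arbitrary, $\mathcal M$ suffices.

For the algorithm, fix finitely many lotteries $\mu_i$ whose laws on $C^k$ are rational and $\zeta$-dense. Store these laws, together with rationals within $\varepsilon$ of $F(\mu_i)$. This table does not depend on $E$. For each $i$, a linear program tests whether some flow has a law within $\zeta$ of that of $\mu_i$. The largest stored value that passes is within $2\varepsilon$ of $V(E)=V_{\mathcal M}(E)$, and its flow gives a $4\varepsilon$-optimal patched policy.

This policy has $N\le k|C|^k|\mathcal S|$ patches. Changing $z$ by $h$ changes the law of the first $t$ labels of $L(z,z)$ by at most $th$ in total variation. If $F$ is efficiently evaluable, a search over a polynomial-size grid of values of $z$ therefore removes a patch with loss at most $\varepsilon/N$. Bit lengths grow only additively with each removal. We obtain a $5\varepsilon$-optimal $\mathcal M$-policy in polynomial time. ∎

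### A.2 Results of Hardness for Continuous Objectives

Call a conflict *simple* if it has the following two properties.

1. There are a past $\hat p$ and a label $c$ such that $p=\hat pc$. That is, $p$ is obtained by appending $c$ to each word of $\hat p$.
2. All weights are rational, and $\rho,\alpha,\beta$ are finitely supported on ultimately periodic sequences.

**Lemma A.2.** *If a continuous $F$ has a conflict, then it has a simple conflict.*

*Proof.* Suppose that no conflict has property 1, and take any junction. Divide its words into classes. Class $0$ contains only the empty word, and the other words $wc$ are classified by $(\langle w\rangle,c)$. Let $p_j,q_j$ be the restrictions of $p,q$ to class $j$.

We can replace each $p_j\alpha+q_j\beta$ by $(p_j+q_j)\alpha_j$, with $\alpha_j$ a mixture of $\alpha$ and $\beta$, without decreasing $F$. For $j=0$ this is an identity. For $j\ge1$ it follows from our supposition, with the other classes absorbed into $\rho$.

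Now, for $j=1,2,\dots$ in turn, apply the supposition to the pasts $p_j+q_j$ and $\sum_{i<j}(p_i+q_i)$. At the end all words share one continuation, which is a mixture of $\alpha$ and $\beta$, and $F$ has not decreased. So the junction was not a conflict.

Hence some conflict has property 1. By uniform continuity, it remains a conflict under small changes to the weights and to $\rho,\alpha,\beta$. Property 2 follows by density. ∎

We use one standard fact (Papadimitriou & Yannakakis, 1991; Arora et al., 1998). There are an integer $d$ and a constant $\zeta\in(0,1)$ with the following property. Given $k\le n$ and a graph with $n$ vertices and between $1$ and $dn$ edges, it is NP-hard to distinguish whether its smallest vertex cover has size at most $k$ or at least $k+\zeta n$.

**Lemma A.3.** *If any objective $F$ has a simple conflict whose function $g$ is continuous, then $\mathcal M$ does not suffice and $(F,\mathcal M)$ is hard.*

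**Intuition:** We find a small window in which lowering $x$ and raising $y$ are both costly. Inside it, $x$ counts covered edges and $y$ counts chosen vertices.

*Proof by construction.* Finite words and ultimately periodic sequences can be emitted by paths and cycles of states that offer no choice. Use these to build an environment that either emits a sample of $\rho$, or emits a word of $p$ or $q$ and then reaches one state offering a choice between $\alpha$ and $\beta$. Give $p$ and $q$ separate paths. A history-dependent policy attains $g(1,0)$, while $\mathcal M$-policies attain only the values $g(z,z)$. So $\mathcal M$ does not suffice.

*The window.* Let $g_0=\max_zg(z,z)$. Choose $y_1\in(0,1)$ with $g(1,y_1)>g_0$. Choose $\varepsilon>0$ so small that

$$\psi(x,y)=g(x,y)-\varepsilon x+\varepsilon\log y$$

satisfies $\psi(1,y_1)>g_0$. Since $\psi\to-\infty$ as $y\to0$, it attains its maximum over $\{0<y\le x\le1\}$ at some $(x^*,y^*)$. On the diagonal $\psi\le g_0$, so $y^*<x^*$. Write $g^*=g(x^*,y^*)$.

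Choose a rational $t\in(0,\zeta/2]$ with $x^*-td>(1+t)y^*$. For $X\in[0,1]$ and $\sigma\in[-1,1]$, maximality and the bound $\log(1+t\sigma)\ge t\sigma-t^2$ give

$$g\big(x^*-td(1-X),\ y^*(1+t\sigma)\big)\le g^*-\varepsilon t\big(d(1-X)+\sigma\big)+\varepsilon t^2.$$

Replace $(x^*,y^*)$ by a rational point $(x_0,y_0)$ with $x_0\le1$, $y_0>0$ and $x_0-td>(1+t)y_0$. Take it so close that the left side changes by at most $\varepsilon t\zeta/8$ for all $X,\sigma$. Calling the new left side $h(X,\sigma)$, we have

$$h(1,0)\ge b:=g^*-\tfrac18\varepsilon t\zeta,\qquad 
h(X,\sigma)\le a:=g^*-\tfrac38\varepsilon t\zeta\quad\text{if } d(1-X)+\sigma\ge\zeta.\tag{4}$$

*The environment.* Given a graph and $k$, create a state for each edge and each vertex. At an edge state, the agent chooses an endpoint and moves there, emitting $c$. At a vertex state, it chooses between a sample of $\alpha$ and a sample of $\beta$. The initial distribution selects a sequence of $\rho$, a word of $p$ or a word of $q$, according to their weights.

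- A sequence of $\rho$ is simply emitted.
- For a word $wc$ of $p$, with probability $td$ the environment emits $w$ and arrives at a uniformly random edge state. With probability $x_0-td$ it emits a sample of $wc\alpha$. Otherwise it emits a sample of $wc\beta$.
- For a word $w$ of $q$, with probability $y_0t$ it emits $w$ and arrives at a uniformly random vertex state. With probability $y_0(1-tk/n)$ it emits a sample of $w\alpha$. Otherwise it emits a sample of $w\beta$.

If $w$ is empty, the run starts at the edge or vertex state.

Each edge or vertex state is reached with only one memory state. For an $\mathcal M$-policy, let $z_v$ be the probability of choosing $\alpha$ at vertex $v$. Let $Y$ be the average of $z_v$ over vertices, and let $X$ be the expectation of $z_v$ at the chosen endpoint of a random edge. The policy has value exactly $h(X,Y-k/n)$.

A vertex cover of size $k$ gives $X=1$ and $Y=k/n$, and hence value at least $b$.

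Conversely, suppose that every cover has size at least $k+\zeta n$, and take any $\mathcal M$-policy. Draw $\theta$ uniformly from $[0,1]$, take the vertices with $z_v>\theta$, and add one endpoint of each edge still uncovered. An edge $vv'$ needs this addition with probability $1-\max(z_v,z_{v'})$. The resulting cover therefore has expected size at most $nY+dn(1-X)$. So $d(1-X)+Y-k/n\ge\zeta$, and by (4) the value is at most $a$. ∎

Lemmas A.2 and A.3 prove **Theorem 3.5**.

### A.3 Results for $\omega$-Regular Objectives

We prove Theorems 3.3 and 3.6 together, by considering three exhaustive cases. In the first two, $\mathcal M$ does not suffice and the problem is hard. In the third, $\mathcal M$ suffices and we give an exact algorithm.

Let $\Phi_w=\{\xi:w\xi\in\Phi\}$. Call $w$ *undecided* if $\Phi_w\notin\{\emptyset,\Omega\}$. We may assume that the empty word is undecided, since otherwise $F$ is constant.

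**Case 1: two undecided words have $\langle w\rangle=\langle w'\rangle$ and $\Phi_w\ne\Phi_{w'}$.**

Assume by symmetry that $w$ is nonempty. An $\omega$-regular set is determined by its ultimately periodic members (Perrin & Pin, 2004). On those sequences, the indicators of $\Phi_w$ and $\Phi_{w'}$ are therefore distinct and nonconstant, so neither is a nondecreasing affine function of the other. By linear algebra, there are rational lotteries $\alpha,\beta$, finitely supported on such sequences, with

$$\alpha(\Phi_w)>\beta(\Phi_w),\qquad\alpha(\Phi_{w'})<\beta(\Phi_{w'}).$$

Let $p$ and $q$ give weight $\frac12$ to $w$ and $w'$ respectively, and let $\rho=0$. This is a simple conflict with affine $g$, so Lemma A.3 applies. This case cannot occur if $\Phi$ is prefix-independent.

**Preparation for the other cases.** From now on, all undecided words with memory state $m$ have the same set $\Phi_w$, which we call $\Phi_m$. If $\Phi_m$ is defined, call the pair $(m,c)$ *accepting*, *rejecting* or *neutral* according to whether $\{\xi:c\xi\in\Phi_m\}$ is $\Omega$, $\emptyset$ or neither. In the neutral case this set is $\Phi_{\delta(m,c)}$.

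Let $\Psi$ consist of the sequences of neutral pairs that have a suffix $(m_t,c_t)(m_{t+1},c_{t+1})\cdots$ which follows $\delta$ and satisfies $c_tc_{t+1}\cdots\in\Phi_{m_t}$. This set is $\omega$-regular and prefix-independent. A run satisfies $\Phi$ exactly when its first non-neutral pair is accepting, or all its pairs are neutral and their sequence lies in $\Psi$.

In an environment $E$, a *position* is a pair $(m,s)$. A *move* is a triple $(m,s,a)$ such that $(m,\ell(s,a,s'))$ is neutral for every possible successor $s'$. It has position $(m,s)$, and its successor positions are the pairs $(\delta(m,\ell(s,a,s')),s')$.

A *component* is a finite strongly connected directed graph whose nodes carry moves, such that the positions of each node's out-neighbours are exactly the successor positions of its move. Each edge is labelled by the corresponding neutral pair. A component is *plain* if its nodes carry distinct moves and it contains every edge that these moves permit. Recurrent classes of $\mathcal M$-policies that have only neutral pairs are plain components.

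We use three standard facts (Perrin & Pin, 2004).

- There is a morphism $h$ from the nonempty words of neutral pairs onto a finite semigroup, such that whether $v_0v_1\cdots\in\Psi$ depends only on $h(v_0),h(v_1),\dots$.
- Every infinite sequence factors as $v_0v_1\cdots$ with $h(v_1)=h(v_2)=\cdots$ idempotent.
- If two idempotents of a finite semigroup generate the same two-sided ideal, then they equal $ab$ and $ba$ for some elements $a,b$.

The *image* of a component is the set of values $h(v)$, where $v$ ranges over the labels of its nonempty finite paths.

**Lemma A.4.** *A random walk on a component, with any positive edge probabilities, has its label in $\Psi$ with probability $0$ or $1$. This probability depends only on the image.*

*Proof.* Almost every walk contains every finite path infinitely often. Let $\xi,\xi'$ be the labels of two such walks in components with equal images, possibly the same component. Factor them with idempotents $e$ and $e'$.

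The element $e$ lies in the common image, so a word with value $e$ occurs infinitely often in $\xi'$. It therefore occurs within a product of consecutive factors of value $e'$. So $e'$ lies in the ideal generated by $e$, and the converse holds by symmetry. Hence $e=h(vv')$ and $e'=h(v'v)$ for some words $v,v'$. By prefix-independence,

$$\xi\in\Psi\iff(vv')^\omega\in\Psi\iff(v'v)^\omega\in\Psi\iff\xi'\in\Psi.\qquad∎$$

We say that a component *wins* if this probability is $1$, and *loses* otherwise.

**Case 2: for some environment and some set $B$ of moves, a component with moves in $B$ wins, but no plain one does.**

**Intuition:** We reduce from SAT. Satisfying a clause with a false literal admits a losing behaviour. Making a literal and its negation both true traps the agent in a controller that is too small to win.

*Proof by construction.* Let $Z$ be a winning component with moves in $B$ and with the fewest possible nodes. Let $Z^{c}$ be the plain component on the moves of $Z$. It loses, and its image contains the image of every component that uses only these moves.

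Choose a finite path in $Z^c$ whose subpaths realise its whole image. Choose nodes $x_1,\dots,x_r$ of $Z$ that carry the successive moves of this path, and let $x_0$ be an in-neighbour of $x_1$ in $Z$. For $1\le i\le r$, form a component $Z_i$ by adding new nodes $\bar x_1,\dots,\bar x_i$ to $Z$. The node $\bar x_j$ has the move of $x_j$ and the same out-edges into $Z$. We also add the path $x_0\to\bar x_1\to\dots\to\bar x_i$, and write $\bar x_0=x_0$.

Call $Z_i$ *viable* if it is a subgraph of a winning component that uses only the moves of $Z$. The component $Z_1$ has the same path labels as $Z$, so it is viable. The component $Z_r$ is not viable, since any such supergraph has the image of $Z^c$. Let $i$ be the largest viable index, and let $W\supseteq Z_i$ be a winning component that witnesses it.

Put $n_2=x_{i+1}$, and let $n_1$ be an out-neighbour of $x_i$ in $Z$ with the same position as $n_2$. We have $n_1\ne n_2$. Otherwise, adding $\bar x_{i+1}$ to $W$ would create no new path label, and $Z_{i+1}$ would be viable.

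Given a CNF formula, build an environment with the following states.

- **The nodes of $W$**, with their edges. In addition, $\bar x_{i-1}$ has an edge to every clause state.
- **A state for each clause**, with one action for each of its literals $\lambda$. This action carries the move of $x_i$. It leads to the $Z$-successors of $x_i$ in $W$, and to the literal state $s_\lambda$.
- **A private copy $Z_\lambda$ of $Z\setminus\{n_2\}$ for each literal $\lambda$.** Edges that led to $n_2$ now lead to $s_{\neg\lambda}$.
- **A state $s_\lambda$ for each literal $\lambda$**, with two actions. The action *false* carries the move of $n_2$ and leads to the $Z$-successors of $n_2$ in $W$. The action *true* carries the move of $n_1$ and has the same successors as the copy of $n_1$ in $Z_\lambda$.

Each action chooses uniformly among its successors, and labels are inherited from the moves. The environment starts with a path that emits an undecided word having the memory state of $x_0$ and ends at $x_0\in W$. From then on, each state is reached with only one memory state, so $\mathcal M$-policies act as stationary policies. Each recurrent class, viewed as a graph on state–action pairs, is a component that uses only the moves of $Z$.

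*Suppose the formula is satisfiable.* Let each literal state play its truth value, and let each clause choose a true literal. A true literal enters its private copy, which leads to the opposite literal and then back to $W$. So the run ends in a recurrent class containing $W$.

Map clause states to $\bar x_i$, true literals to $n_1$, false literals to $n_2$, and private nodes to their originals. This maps the class into $W$ and preserves edges and labels. The class therefore has the image of $W$, and the policy has value $1$.

The same argument applies, for any formula, to the history-dependent policy that plays *true* on arrival from a clause state and *false* otherwise. Thus $V=1$ for every formula.

*Suppose the formula is unsatisfiable.* Let $R$ be a recurrent class of any stationary policy.

If $R$ does not meet $W$, then it contains no clause state and never uses *false*. Let $Z^-$ be $Z$ with $n_2$ deleted and its incoming edges redirected to $n_1$. Map literal states to $n_1$ and private nodes to their originals. This maps the out-edges of each node of $R$ onto those of its counterpart in $Z^-$. Hence $R$ has the same path labels as a bottom strongly connected component of $Z^-$. That component has fewer nodes than $Z$, so $R$ loses.

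If $R$ meets $W$, then it contains $W$, every clause state, and every literal that a clause chooses with positive probability. Suppose all these literals play *true* surely. Since the formula is unsatisfiable, two of them are complementary. These two states and their private copies form a closed set disjoint from $W$, which is impossible within a recurrent class containing $W$.

So some clause chooses a literal that plays *false* with positive probability. With these two actions as $\bar x_i$ and $\bar x_{i+1}$, the component $R$ contains $Z_{i+1}$. Since $Z_{i+1}$ is not viable, $R$ loses.

Thus $V_{\mathcal M}=1$ for satisfiable formulas, and $V_{\mathcal M}=0<V$ for unsatisfiable ones. ∎

**Case 3: whenever a component with moves in a set $B$ wins, so does a plain one.**

We use the standard algorithms for MDPs (Baier & Katoen, 2008, Section 10.6). Accepting end components for a Rabin condition, and optimal stationary policies for reachability, can be found in polynomial time. Every $\omega$-regular objective has an optimal finite-memory policy.

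*Proof.* Fix a deterministic Rabin automaton for $\Psi$ with all states reachable. By prefix-independence, it recognises $\Psi$ from every state. A set $B$ of moves supports a winning component exactly when its product with this automaton has an accepting end component. Indeed, such an end component is itself a winning component. Conversely, the product of a winning component with the automaton has an accepting recurrent class, which projects to an accepting end component. So we can test this property of $B$ in polynomial time.

Start with an empty set $X$ of positions, and let $B$ be the set of moves whose positions lie outside $X$. If $B$ passes the test, delete moves until it is a minimal set that passes. Some plain component with moves in $B$ wins, and by minimality it uses all of $B$. Add its positions to $X$, and let the policy choose uniformly among its moves at those positions. Repeat until the test fails.

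There are polynomially many rounds. Afterwards, the policy succeeds almost surely once it reaches $X$ through neutral pairs, and every winning component meets $X$.

Outside $X$, use a policy on positions that maximises the probability of reaching $X$ or an accepting pair through neutral pairs. Call this probability $v$. The resulting $\mathcal M$-policy has value at least $v$.

Now consider an optimal finite-memory policy, and the finite Markov chain that tracks its memory, the position and the action. Almost every successful run either reaches an accepting pair through neutral pairs, or has only neutral pairs and visits all of a winning recurrent class. In the latter case it reaches $X$. So $V(E)\le v$, and our policy is optimal. ∎

### A.4 Results for Particular Formalisms

**Proof of Proposition 3.4.** Given a junction, put $p_\gamma=\sum_wp(w)\gamma^{|w|}$ and define $q_\gamma$ likewise. Let $z=p_\gamma/(p_\gamma+q_\gamma)$, or any $z$ if both numbers vanish. The lotteries at $(1,0)$ and $(z,z)$ have the same expected $\gamma$-discounted return for every reward function, which proves the first claim.

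For the second claim, the expected return is strictly increasing in $\gamma$ and jointly continuous in $\gamma$ and $\mu$. So $\gamma(\mu)$ is well defined and continuous. Use the same $z$, with $\gamma=\gamma(\mu)$ for the lottery $\mu$ at $(1,0)$. ∎

**Proof of Proposition 3.7.** Let $F(\mu)=\mathbb E_\mu f$ and $f_w(\xi)=f(w\xi)$. Here $g$ is affine, so a junction is a conflict exactly when $\partial_xg>0>\partial_yg$. We claim that there is no conflict exactly when

$$\langle w\rangle=\langle w'\rangle\text{ and }f_w\text{ nonconstant}\ \Longrightarrow\ f_{w'}=a+bf_w\text{ for some }a\in\mathbb R,\ b\ge0.\tag{5}$$

If (5) holds, the two derivatives cannot have opposite signs. If it fails, some difference of lotteries has positive integral against $f_w$ and negative integral against $f_{w'}$, which gives a conflict.

*Part 1.* We may assume that $f$ is nonconstant. For the one-state memory, (5) is equivalent to $f_c=r(c)+\gamma(c)f$ with $\gamma(c)\ge0$ for every $c$. The oscillation $\max f_{c^n}-\min f_{c^n}$ is then $\gamma(c)^n$ times that of $f$. It tends to zero by continuity, so $\gamma(c)<1$.

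*Part 2.* For a reward machine, the same oscillation is $\gamma^n$ times one of finitely many numbers. So $(\gamma(c)/\gamma)^n$ takes finitely many values, and $\gamma(c)\in\{0,\gamma\}$.

*Part 3.* Fix a label $c$, choose $i<j$ with $\langle c^i\rangle=\langle c^j\rangle$, and suppose that (5) holds. For the second family, varying one label at a time gives $d_{t+j}=b\,d_{t+i}$ for all $t$. This is impossible, since $d_{t+j}/d_{t+i}$ is strictly increasing.

For the first family, put $x_0=G(c^\omega)$, $\psi(z)=\varphi(x_0+z)-\varphi(x_0)$ and $\lambda=\gamma^{j-i}$. The set $Y=\gamma^i(G(\Omega)-x_0)$ contains $0$ and a nonzero point, and is closed under multiplication by $\gamma$. Condition (5) gives $\psi(\lambda z)=b\psi(z)$ on $Y$. For nonzero $z\in Y$,

$$(b/\lambda)^n\psi(z)=\psi(\lambda^nz)/\lambda^n\longrightarrow\varphi'(x_0)z\ne0.$$

Hence $b=\lambda$ and $\psi(z)=\varphi'(x_0)z$. This contradicts strict concavity or convexity. ∎

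**Proof of Proposition 3.8.** Let $\mathcal M$ store the last $k$ labels, or the whole word if it is shorter. Every $\mathcal M$-policy depends only on the current state and the last $k$ transitions. So if there is no conflict, Theorem 3.2 applies.

Suppose there is a conflict. Its memory state cannot be a word shorter than $k$, since $p$ and $q$ would then be multiples of one word and averaging would give a compromise. So $p=p'v$ and $q=q'v$ for a word $v$ of length $k$. Then $(\rho,p',q',v\alpha,v\beta)$ is a conflict for the one-state memory.

Apply the proof of Lemma A.2, classifying words by their last $k+1$ labels and giving each shorter word its own class. That proof only mixes and perturbs continuations, so we can keep them beginning with $v$.

Now modify both environments of Lemma A.3. Precede each choice between the continuations by a private path that emits $v$. Precede each edge state by a private path that emits the common last $k$ labels of $\hat p$, or its single word if that is shorter. The last $k$ transitions before each decision are then determined by the state at which it is made, and the analysis is unchanged. ∎

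**Proof of Proposition 3.9.** Let $C=\{a,b\}$. Put $F(\mu)=1$ if $\mu(\xi_0=a)\ne\mu(\xi_1=a)$, and $F(\mu)=0$ otherwise. In the one-state environment with a loop for each label, every stationary policy has value $0$, while playing $a$ and then $b$ has value $1$.

In any environment, the difference of the two probabilities is a polynomial of degree at most two in the parameters of a stationary policy. Eliminate one parameter per state, using the fact that the action probabilities sum to one, and expand. This takes polynomial time. The best stationary value is $1$ if some coefficient is nonzero, and $0$ otherwise. ∎
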